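# Existence and nonexistence of pseudomonotone scalarizations of vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a pseudomonotone vector variational inequality can be reduced to a pseudomonotone scalar one when the weights of the criteria may depend arbitrarily on the point. We consider continuous operators with $n$ variables, $m$ criteria and a fixed pointed solid cone. For operators having a descent direction at every point, a reduction on the interior of the feasible set always exists if and only if $\min\{n,m\}\le 2$. For the Pareto cone we prove two Baire category theorems, in the uniform closures of classes of smooth operators defined by first-order pseudomonotonicity tests. If $3\le m<n$, a typical operator has no quasimonotone scalarization on any ball. If the test is imposed on each criterion separately and $2\le m\le n-2$, then for a typical operator every pseudomonotone scalarization follows a single criterion, and all of them together reach at most $m$ solutions.

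**Keywords** Vector variational inequalities · $C$-pseudomonotonicity · Quasimonotonicity · Scalarization · Upper sign continuity · Baire category

## 1 Introduction

Since Giannessi [11] introduced vector variational inequalities, scalarization has been a principal tool for studying their solutions; see, for example, [12, 14, 15, 19]. It is most useful when the scalar problem inherits the generalized monotonicity of the vector problem. This paper examines when that can be arranged.

Let $K\subset\mathbb R^n$ be a compact convex set with nonempty interior $\Omega$, let $C\subset\mathbb R^m$ be a closed convex pointed solid cone, and let $T:K\to L(\mathbb R^n,\mathbb R^m)$. The Stampacchia vector variational inequality problem (SVVIP) asks for $\bar x\in K$ with
$$\langle T(\bar x),y-\bar x\rangle\notin-\operatorname{int}C,\quad\forall y\in K.$$
For $s:K\to\mathbb R^n$, the scalar problem $\mathrm{VIP}(s)$ asks for $\bar x\in K$ with
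$$\langle s(\bar x),y-\bar x\rangle\ge0,\quad\forall y\in K.$$

Fang and Huang [10] studied SVVIP under the assumption
$$\langle T(x),y-x\rangle\notin-\operatorname{int}C\ \Rightarrow\ \langle T(y),y-x\rangle\in C.$$
It makes $\xi T$ pseudomonotone for every $\xi$ in the dual cone $C^*$. Ansari, Farajzadeh and Schaible [1] objected that this assumption is too restrictive, and proved existence under the weaker condition
$$\langle T(x),y-x\rangle\notin-\operatorname{int}C\ \Rightarrow\ \langle T(y),y-x\rangle\notin-\operatorname{int}C;\tag{1}$$
see also [8, 18]. They allow moving cones and an additional convex term, neither of which is needed here. Does (1) really lead outside the scalar theory, or can one always choose weights $\xi(x)\in C^*\setminus\{0\}$ that make $x\mapsto\xi(x)T(x)$ pseudomonotone?

For monotone criteria, constant weights suffice and yield every solution [15]. Constant weights fail in general because pseudomonotonicity is not additive, so their success is sometimes taken as a hypothesis [19]. The corresponding obstructions for quasiconvex functions are classical [9, 13]. This does not settle the question: for gradients of pseudoconvex functions, variable weights again yield every solution (Example 1). The scalar reformulations of Oettli [17] and Konnov [14] do not settle it either, since they need not be pseudomonotone in the usual sense. We know of no earlier obstruction that applies to arbitrary variable weights.

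Sect. 2 contains the definitions and the known results that we use. In Sect. 3 we show that, for continuous operators satisfying (1) and having descent directions everywhere, suitable weights on $\Omega$ always exist exactly when $\min\{n,m\}\le2$. In Sect. 4 we take $C=\mathbb R^m_+$ and study typical operators in two spaces of uniform limits of smooth pseudomonotone operators. In the first space, for $3\le m<n$, suitable weights typically do not exist even locally. In the second, where pseudomonotonicity is imposed on each criterion, one criterion typically dictates the scalar problem when $2\le m\le n-2$.

## 2 Preliminaries

We keep the assumptions on $K$ and $C$. Balls are open and contained in $\Omega$. A rational ball has rational centre and radius. Smooth means $C^\infty$. A property is *typical* in a complete metric space if it holds on a dense $G_\delta$ subset.

Fix $e\in\operatorname{int}C$ and put $B=\{\xi\in C^*:\xi\cdot e=1\}$. This set is compact and convex, and $t\in-\operatorname{int}C$ if and only if $\max_{\xi\in B}\xi\cdot t<0$. For $C=\mathbb R^m_+$ we take $B$ to be the unit simplex $\Delta$, with vertices $e_1,\dots,e_m$, and write $T=(T_1,\dots,T_m)$ with $T_i:K\to\mathbb R^n$.

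**Definition 1** The operator $T$ is *$C$-pseudomonotone* if (1) holds for all $x,y$. It is *strictly* so if, for $x\ne y$, the conclusion of (1) holds with $-C$ in place of $-\operatorname{int}C$. For $C=\mathbb R_+$ these are the usual scalar notions. A scalar operator $s$ is *quasimonotone* if there are no $x,y$ with
$$\langle s(x),y-x\rangle>0>\langle s(y),y-x\rangle.$$

Every pseudomonotone scalar operator is quasimonotone.

**Definition 2** A *scalarization* of $T$ on $U\subseteq K$ is a map $s(x)=\xi(x)T(x)$, where $\xi:U\to C^*\setminus\{0\}$ is an arbitrary function. A *descent direction* at $x$ is a vector $d\in\mathbb R^n$ with $\langle T(x),d\rangle\in-\operatorname{int}C$.

The weights need not be continuous or measurable. Positive factors affect neither the solutions nor the properties in Definition 1, so we may assume $\xi(x)\in B$. If $s$ is a scalarization on $K$, each solution of $\mathrm{VIP}(s)$ solves SVVIP. The next lemma shows that Definition 2 covers every reduction that is valid on all feasible sets.

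**Lemma 1** *Let $U\subseteq\Omega$ be open and convex, and let $s:U\to\mathbb R^n$ be quasimonotone. Suppose that, on every closed segment in $U$, each solution of $\mathrm{VIP}(s)$ solves SVVIP. Then $T$ has a quasimonotone scalarization on $U$ that agrees with $s$ wherever $T$ has a descent direction.*

*Proof* Let $d$ be a descent direction at $x$. The hypothesis, applied to a short segment $[x,x+td]$, gives $\langle s(x),d\rangle<0$. The compact set $\{\xi T(x):\xi\in B\}$ omits $0$, so the cone it generates is closed. Its polar is the closure of the set of descent directions. By the bipolar theorem, $s(x)=\xi T(x)$ for some $\xi\in C^*\setminus\{0\}$.

If there is no descent direction at $x$, separation gives $\xi\in B$ with $\xi T(x)=0$. Replacing $s(x)$ by $0$ at these points preserves quasimonotonicity. □

**Remark 1** Scalar equilibrium problems give nothing more. Let $\varphi:U\times U\to\mathbb R$ be convex in its second variable and zero on the diagonal, with $\varphi(x,y)\ge0\Rightarrow\varphi(y,x)\le0$. Any selection $s(x)\in\partial\varphi(x,\cdot)(x)$ is pseudomonotone, and solutions of $\mathrm{VIP}(s)$ are equilibria of $\varphi$. Thus Lemma 1 applies whenever the equilibria on each segment solve SVVIP there.

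**Example 1** Let $C=\mathbb R^m_+$ and let $\bar x$ solve SVVIP. By separation, $\bar x$ solves $\mathrm{VIP}(\bar\lambda T)$ for some $\bar\lambda\in\Delta$. If all $T_i$ are monotone, so is $\bar\lambda T$.

Suppose instead that $T_i=\nabla f_i$ with $f_i$ pseudoconvex, and form the Chebyshev function $f=\max_i(f_i-f_i(\bar x))$. Let $s(x)$ be a convex combination of the gradients active at $x$, with $s(\bar x)=\bar\lambda T(\bar x)$. Then
$$\langle s(x),y-x\rangle\ge0\ \Rightarrow\ f(y)\ge f(x)\ \Rightarrow\ \langle s(y),y-x\rangle\ge0.$$
In both cases every solution comes from a pseudomonotone scalarization.

We next introduce a vector form of the familiar first-order test for pseudomonotonicity; compare [7].

**Definition 3** Let $a=(a_1,\dots,a_m)$ consist of vectors in $\mathbb R^n$ and $M=(M_1,\dots,M_m)$ of $n\times n$ matrices. The pair $(a,M)$ is *admissible* if, for all $i$ and $d\neq0$,
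$$\langle a_i,d\rangle=\max_j\langle a_j,d\rangle=0\ \Rightarrow\ \langle M_id,d\rangle>0.$$
It is *componentwise admissible* if the same conclusion follows from $\langle a_i,d\rangle=0$ alone.

Let $\mathcal S$ (respectively $\mathcal S_c$) be the set of smooth $T$ for which $(T(x),DT(x))$ is admissible (respectively componentwise admissible) at every $x\in K$. Let $\mathcal P$ and $\mathcal P_c$ be their closures in the space of continuous operators with norm $\|T\|=\max_{i,x}|T_i(x)|$.

Both kinds of admissible pairs form open sets, by compactness of the unit sphere. For fixed $a$, both conditions are convex in $M$. In particular, $\mathcal S$ and $\mathcal S_c$ are stable under smooth perturbations of small $C^1$ norm, and polynomial operators are dense in them.

**Remark 2** The space $\mathcal P_c\subseteq\mathcal P$ contains every continuous operator with monotone components. To see this, compose with a homothety close to the identity that maps $K$ into $\Omega$, mollify, and add $\varepsilon x$ to each component. The first two steps show that $\mathcal P_c$ also contains every operator with $C^1$ strongly pseudomonotone components. We do not claim that $\mathcal P$ contains all continuous $\mathbb R^m_+$-pseudomonotone operators.

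**Lemma 2** *Every element of $\mathcal S$, and a typical element of $\mathcal P$, is strictly $\mathbb R^m_+$-pseudomonotone. Every element of $\mathcal S_c$, and a typical element of $\mathcal P_c$, has strictly pseudomonotone components.*

*Proof* Put $\Psi(x,d)=\max_i\langle T_i(x),d\rangle$. The first property reads
$$x\neq y,\quad\Psi(x,y-x)\ge0\ \Rightarrow\ \Psi(y,y-x)>0.\tag{2}$$
Let $T\in\mathcal S$, $d=y-x$ and $\psi(t)=\Psi(x+td,d)$. At a zero of $\psi$, every function attaining the maximum has positive derivative. Hence $\psi$ is negative immediately to the left of each zero and positive immediately to the right. If $\psi(0)\ge0$, it can have no first zero in $(0,1]$. This proves (2).

For each integer $k\ge1$, the validity of (2) for all pairs with $|x-y|\ge1/k$ is an open condition on $T$, by compactness. Hence (2) is typical in $\mathcal P$. For $\mathcal S_c$ and $\mathcal P_c$, apply the same argument to each component. □

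The following results are needed only in Sect. 4.

**Theorem 1** [6, 16] *Let $G\subseteq\mathbb R^n$ be open and connected. Every pair of smooth vector fields on $G$ can be approximated, in $C^1$ on compact sets, by smooth pairs $Y_1,Y_2$ which, together with their iterated Lie brackets, span $\mathbb R^n$ at every point (Lobry). For such a pair, any two points of a connected open set $G'\subseteq G$ can be joined in $G'$ by finitely many integral arcs of $\pm Y_1,\pm Y_2$ (Chow).*

**Theorem 2** [5] *If $h:[0,1]\times K\to K$ is continuous, then $\{(t,x):h(t,x)=x\}$ has a connected subset meeting both $\{0\}\times K$ and $\{1\}\times K$.*

## 3 Existence of pseudomonotone scalarizations

We begin with three lemmas for $C=\mathbb R^m_+$. In them, $\mathcal T$ denotes either $\mathcal S$ or $\mathcal S_c$, and admissibility has the corresponding meaning. The first lemma is an instance of the logarithmic cutoff argument for open differential relations; compare [3].

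**Lemma 3** *Let $T\in\mathcal T$ and $x_0\in\Omega$, and let $(T(x_0),M)$ be admissible. There is $\tilde T\in\mathcal T$, arbitrarily close to $T$ and equal to $T$ outside an arbitrarily small ball about $x_0$, such that*
$$\tilde T_i(x)=T_i(x_0)+M_i(x-x_0)\quad\text{near }x_0,\qquad i=1,\dots,m.$$

*Proof* Denote this affine operator by $L$. Take a smooth $\rho:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $r>0$ put
$$\chi(x)=\rho\bigl(r\log(|x-x_0|/r)\bigr),\qquad\chi(x_0)=1,\qquad\tilde T=T+\chi(L-T).$$
We have $|x-x_0|\,|\nabla\chi|=O(r)$ and $L-T=O(|x-x_0|)$. Therefore, for $|x-x_0|\le r$,
$$\tilde T=T(x_0)+O(r),\qquad D\tilde T=(1-\chi)DT(x_0)+\chi M+O(r).$$
These pairs lie within $O(r)$ of a compact segment of admissible pairs, so they are admissible for small $r$. Elsewhere $\tilde T=T$. □

For $i\ne j$ and integers $N\ge2$, let
$$\Delta_{ijN}=\{\lambda\in\Delta:\lambda_i\ge1/N,\ \lambda_j\ge1/N\}.$$
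These countably many compact sets cover $\Delta$ apart from its vertices.

**Definition 4** A continuous operator $T$ *excludes* $\Delta_{ijN}$ on a ball $V$ if there are $x,y\in V$ such that
$$\langle\lambda T(x),y-x\rangle>0>\langle\mu T(y),y-x\rangle,\quad\forall\lambda,\mu\in\Delta_{ijN}.\tag{3}$$
It is *rigid* on an open set $U$ if it excludes every $\Delta_{ijN}$ on every ball in $U$.

The next lemma is the main construction. A small perturbation makes the value of one criterion in a chosen direction drop by a very large factor along a short segment, without changing sign. This is compatible with pseudomonotonicity of that criterion, but it reverses the sign of mixtures.

**Lemma 4** *Let $2\le m<n$, $T\in\mathcal T$, $i\ne j$ and $N\ge2$, and let $V$ be a ball. There is $\tilde T\in\mathcal T$, arbitrarily close to $T$ and equal to $T$ outside a compact subset of $V$, that excludes $\Delta_{ijN}$ on $V$. Consequently, typical elements of $\mathcal P$ and of $\mathcal P_c$ are rigid on $\Omega$.*

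*Proof* Fix $x_0\in V$. After a $C^1$-small perturbation supported in $V$, we may assume that $T(x_0)$ has rank $m$. By Lemma 3 we may also assume that
$$T_l(x)=T_l(x_0)+x-x_0,\qquad l=1,\dots,m,$$
on a ball $V_0\subseteq V$ about $x_0$. There $T_i=\nabla f$, where
$$f(x)=\langle T_i(x_0),x-x_0\rangle+\tfrac12|x-x_0|^2.$$

Since $n>m$, there is a unit vector $k\in\ker T(x_0)$. Choose a smooth $\beta:\mathbb R^n\to[0,1]$ with compact support in $V_0$ and $\beta(x_0)=1$. Take $\delta>0$, as small as we please, with $\delta\max|\nabla\beta|<1$. Choose $d\in\mathbb R^n$ such that
$$\langle T(x_0),d\rangle=e_i-2Ne_j,\qquad\langle k,d\rangle=3N^2/\delta.$$
Then choose $h>0$ with $h|d|^2<1$ and $y=x_0+hd\in V_0$. Let $g:\mathbb R\to[0,\delta]$ be smooth and nonincreasing, equal to $\delta$ on $(-\infty,0]$ and to $0$ on $[h,\infty)$. Define
$$\tilde T_i=T_i+\beta\,g(f)\,k,\qquad\tilde T_l=T_l\quad(l\ne i).$$
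Clearly $\|\tilde T-T\|\le\delta$.

We check componentwise admissibility on $V_0$. For $l\neq i$, the derivative $D\tilde T_l$ is the identity. If $u\ne0$ and $\langle\tilde T_i(x),u\rangle=0$, then $\langle\nabla f,u\rangle=-\beta g(f)\langle k,u\rangle$. Since $gg'\le0$,
$$\begin{aligned}\langle D\tilde T_i(x)u,u\rangle&=|u|^2+g(f)\langle\nabla\beta,u\rangle\langle k,u\rangle-\beta^2g(f)g'(f)\langle k,u\rangle^2\\&\ge(1-\delta\max|\nabla\beta|)\,|u|^2>0.\end{aligned}$$
Hence $\tilde T\in\mathcal T$.

We have $f(x_0)=0$ and $f(y)\ge h$. Thus, for $\lambda,\mu\in\Delta_{ijN}$,
$$\begin{aligned}\langle\lambda\tilde T(x_0),d\rangle&=(1+3N^2)\lambda_i-2N\lambda_j>0,\\ \langle\mu\tilde T(y),d\rangle&=\mu_i-2N\mu_j+h|d|^2<0.\end{aligned}$$
This is (3). Exclusion is an open condition on $T$, so the last assertion follows by intersecting over all rational balls and all $i,j,N$. □

We write $x\to_i y$ if
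$$\langle T_i(x),y-x\rangle>0\quad\text{and}\quad\langle T_j(y),y-x\rangle<0\ \text{ for all }j\ne i.$$

**Lemma 5** *Let $T$ be continuous and rigid on a nonempty open convex set $U$. Let $\lambda:U\to\Delta$ be such that $\lambda T$ is quasimonotone, and put $A_i=\{x\in U:\lambda(x)=e_i\}$.*

*(i) The closures $\overline{A_i}$ cover $U$. In particular, some $A_i$ is dense in a ball.*

*(ii) If $x,y\in U$, $x\in\overline{A_i}$ and $x\to_iy$, then $y\in\overline{A_i}$, and $y\notin\overline{A_j}$ for $j\neq i$.*

*Proof* The inequalities (3) persist when $x$ and $y$ are moved slightly. Hence $\{x:\lambda(x)\in\Delta_{ijN}\}$ is dense in no ball. By Baire's theorem, $\bigcup_iA_i$ is dense in $U$, which gives (i).

In (ii), suppose that $y\in\overline{A_j}$ with $j\ne i$. Points $x'\in A_i$ and $y'\in A_j$ close to $x$ and $y$ satisfy
$$\langle T_i(x'),y'-x'\rangle>0>\langle T_j(y'),y'-x'\rangle,$$
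contrary to quasimonotonicity. Now (i) gives $y\in\overline{A_i}$. □

We can now answer the question for every ordering cone.

**Theorem 3** *Let $C\subset\mathbb R^m$ be a closed convex pointed solid cone.*

*(i) If $\min\{n,m\}\le2$, every continuous $C$-pseudomonotone operator with a descent direction at each point of $\Omega$ has a pseudomonotone scalarization on $\Omega$.*

*(ii) If $\min\{n,m\}\ge3$, there is a continuous strictly $C$-pseudomonotone operator on $K$, with a descent direction at each point, that has no quasimonotone scalarization on $\Omega$.*

*Proof* (i) The set $\{\xi T(x):\xi\in B\}$ is compact and convex, omits $0$, and varies continuously with $x\in\Omega$. The cone it generates has two continuous generators $S_1(x),S_2(x)$, possibly equal. If $m\le2$, they come from the endpoints of $B$. If $n=2$, the cone is a sector of angle less than $\pi$, and we take its clockwise and anticlockwise unit edges. If $n=1$, it is a ray. In each case $S=(S_1,S_2)$ has the same descent directions as $T$, so $S$ is $\mathbb R^2_+$-pseudomonotone. We show that the scalarization $S_1$ is pseudomonotone.

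Suppose that $\langle S(z),d\rangle\le0$ componentwise, and let $w$ be a descent direction at $z$. For $\varepsilon>0$, the vector $d_\varepsilon=d+\varepsilon w$ is a descent direction at $z$. By (1) it is also one at each point $z-td_\varepsilon\in\Omega$ with $t>0$. Letting $\varepsilon\to0$, we obtain
$$\langle S(z),d\rangle\le0\ \Rightarrow\ \langle S(z-td),d\rangle\le0\qquad(t>0,\ z-td\in\Omega).\tag{4}$$

Assume that $\langle S_1(x),d\rangle>0>\langle S_1(y),d\rangle$, where $d=y-x$. Some $z$ between $x$ and $y$ satisfies $\langle S_1(z),d\rangle=0$. As there is only one other component, either $\langle S(z),d\rangle\le0$ or $\langle S(z),-d\rangle\le0$. Then (4) gives a contradiction at $x$ or at $y$. Thus $S_1$ is quasimonotone.

Finally, $S_1$ does not vanish. If $\langle S_1(x),y-x\rangle\ge0>\langle S_1(y),y-x\rangle$, then replacing $y$ by $y+\varepsilon S_1(x)$ with small $\varepsilon>0$ contradicts quasimonotonicity.

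(ii) We construct two rigid criteria that exchange places along a closed curve.

*Step 1: a two-valued operator.* Write $x=(\zeta,z,u)\in\mathbb C\times\mathbb R\times\mathbb R^{n-3}$ and put $f(x)=z+\frac12(|\zeta|^2+|u|^2)$. The Hessian of $f$ is positive definite on $\nabla f(x)^\perp$. For $0\le\theta\le2\pi$ define
$$w(\theta)=\theta+\mathrm i\sin\theta,\qquad\sigma(\theta)=\cos w(\theta),\qquad\gamma(\theta)=\bigl(\sin w(\theta),-\tfrac12|\sin w(\theta)|^2,0\bigr).$$
The function $\sigma$ never vanishes, so $\gamma$ avoids the set $\{\zeta=\pm1\}$. Moreover,
$$\gamma(0)=\gamma(\pi)=\gamma(2\pi)=0,\qquad\sigma(0)=\sigma(2\pi)=1,\qquad\sigma(\pi)=-1.\tag{5}$$
After translating and dilating $K$, we may assume that $\gamma$ lies in $\Omega$. Choose an open set $G$ containing $\gamma$, with $\overline G\subset\Omega\setminus\{\zeta=\pm1\}$. Let
$$\hat K=\{(x,\sigma)\in K\times\mathbb C:\sigma^2=1-\zeta^2\}.$$
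Away from $\{\zeta=\pm1\}$ this is a two-sheeted covering of $K$.

Let $\mathcal R$ consist of the continuous maps $S:\hat K\to\mathbb R^n$ that equal $\nabla f$ over $K\setminus G$ and whose two local branches are smooth and satisfy the componentwise condition of Definition 3. Take a smooth function $\chi$ with compact support in $G$ and $\chi=1$ on $\gamma$. For small $\varepsilon>0$, the map
$$S^0(x,\sigma)=\nabla f(x)+\varepsilon\chi(x)(\sigma,0,0)$$
belongs to $\mathcal R$. Since $f\circ\gamma=0$ and $\operatorname{Re}w'=1$,
$$\langle S^0(\gamma(\theta),\pm\sigma(\theta)),\gamma'(\theta)\rangle=\pm\varepsilon|\sigma(\theta)|^2.$$

The proof of (2) needs only a local labelling of the components, so it applies to
$$\Psi(x,d)=\max\{\langle S(x,\sigma),d\rangle,\langle S(x,-\sigma),d\rangle\}.$$
The perturbation in Lemma 4 takes place within one ball. It therefore applies, with two criteria, to the branches over any ball in $G$. Thus a typical element of the uniform closure of $\mathcal R$ satisfies (2), and its pair of branches is rigid on every ball in $G$. Fix such an $S$ so close to $S^0$ that its $z$-component is positive everywhere and
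$$\langle S(\gamma(\theta),\sigma(\theta)),\gamma'(\theta)\rangle>0>\langle S(\gamma(\theta),-\sigma(\theta)),\gamma'(\theta)\rangle,\quad\forall\theta.\tag{6}$$

*Step 2: a single-valued vector operator.* Since $m\ge3$, there is an injective real-linear map $\ell:\mathbb C\to\mathbb R^m$ whose range omits $e$. For $\sigma\ne0$, let $a(\sigma)$ and $b(\sigma)$ be the minimum and maximum of $\xi\cdot\ell(\sigma)$ over $B$. They are distinct, since otherwise $\ell(\sigma)-a(\sigma)e\in C\cap(-C)=\{0\}$. The continuous function
$$v(\sigma)=\frac{\ell(\sigma)-a(\sigma)e}{b(\sigma)-a(\sigma)}$$
satisfies $v(\sigma)+v(-\sigma)=e$ and $\{\xi\cdot v(\sigma):\xi\in B\}=[0,1]$. Define
$$\langle T(x),d\rangle=\langle S(x,\sigma),d\rangle\,v(\sigma)+\langle S(x,-\sigma),d\rangle\,v(-\sigma).$$
This does not depend on the choice of the root $\sigma$. Outside $G$ it equals $\langle\nabla f(x),d\rangle e$, and we use that formula also where $\zeta=\pm1$. Then $T$ is continuous on $K$ and
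$$\{\xi T(x):\xi\in B\}=[S(x,\sigma),S(x,-\sigma)].\tag{7}$$
By (2) and (7), $T$ is strictly $C$-pseudomonotone. The vector $(0,-1,0)$ is a descent direction at every point.

*Step 3: no scalarization exists.* Suppose that $\xi:\Omega\to B$ makes $\xi T$ quasimonotone. Let
$$A=\{(x,\sigma)\in\hat K:x\in G,\ \xi(x)\cdot v(\sigma)=1\},$$
the set on which the branch $S(x,\sigma)$ receives all the weight. By Lemma 5(i), one of the two points over $0$ belongs to $\overline A$. By (5), we have $(\gamma(\theta_0),\sigma(\theta_0))\in\overline A$ for $\theta_0=0$ or $\theta_0=\pi$.

Take a partition $\theta_0<\theta_1<\dots<\theta_p=\theta_0+\pi$. If it is fine enough, each subarc lies in a ball in $G$. On that ball, label as first the branch determined by $\sigma(\theta)$. By (6) and uniform continuity, we may also assume $\gamma(\theta_{l-1})\to_1\gamma(\theta_l)$. Repeated use of Lemma 5(ii) gives
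$$(\gamma(\theta_l),\sigma(\theta_l))\in\overline A,\qquad(\gamma(\theta_l),-\sigma(\theta_l))\notin\overline A,\qquad l=1,\dots,p.$$
But $(\gamma(\theta_p),-\sigma(\theta_p))=(\gamma(\theta_0),\sigma(\theta_0))$ by (5), a contradiction. □

**Remark 3** (a) The operator in (ii) satisfies the hypotheses of [1, Theorem 2] with $F=0$. That theorem therefore covers problems that have no pseudomonotone scalar reduction in the sense of Lemma 1 or Remark 1.

(b) When $m=2$ and $n\ge3$, continuity in (i) cannot be weakened to the upper sign continuity of [1]. Choose a root $\sigma(x)$ at each point and put $T(x)=(S(x,\sigma(x)),S(x,-\sigma(x)))$. This operator is $\mathbb R^2_+$-pseudomonotone by (2), and it is upper sign continuous because $\Psi$ is continuous. By (7), it has the same scalarizations as the operator in (ii).

## 4 Scalarizations of typical operators

In this section $C=\mathbb R^m_+$. We first determine when failure of scalarization is the rule.

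**Theorem 4** *Let $\mathcal Q$ be the set of operators in $\mathcal P$ that have a quasimonotone scalarization on $\Omega$.*

*(i) If $3\le m<n$, a typical $T\in\mathcal P$ is strictly $C$-pseudomonotone and has no quasimonotone scalarization on any ball.*

*(ii) The set $\mathcal Q$ is closed. It is nowhere dense in $\mathcal P$ if and only if $3\le m<n$.*

*Proof* (i) Fix a rational ball $V$ and an index $i$. The operators for which $T_i$ is not quasimonotone on $V$ form an open subset of $\mathcal P$. We show that it is dense.

Let $T\in\mathcal S$ and $x_0\in V$. We may assume that $T(x_0)$ has rank $m$. Choose $j,l$ so that $i,j,l$ are distinct, and choose $d$ with $\langle T(x_0),d\rangle=e_j-e_l$. Fix $R>|d|^2$ and define a symmetric matrix $M_i$ by
$$\langle M_iu,u\rangle=|u|^2+R\,\langle T_j(x_0),u\rangle\langle T_l(x_0),u\rangle.$$
Let the other matrices in $M$ be the identity. The product on the right is nonnegative whenever $\langle T(x_0),u\rangle\le0$, so $(T(x_0),M)$ is admissible. Lemma 3 gives $\tilde T\in\mathcal S$ close to $T$ with
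$$\langle\tilde T_i(x_0+td),d\rangle=t(|d|^2-R)$$
for small $|t|$. The points $x_0-td$ and $x_0+td$, with $t>0$ small, violate quasimonotonicity of $\tilde T_i$. This proves density.

By this and Lemmas 2 and 4, a typical $T\in\mathcal P$ is strictly $C$-pseudomonotone and rigid, and none of its components is quasimonotone on any ball. Suppose that it had a quasimonotone scalarization on a ball. By Lemma 5(i), that scalarization would equal some $T_i$ on a dense subset of a smaller ball. By continuity, $T_i$ would be quasimonotone there, which is impossible.

(ii) Let $T^k\to T$, with $\lambda^kT^k$ quasimonotone on $\Omega$. By Tychonoff's theorem, $(\lambda^k)$ has a cluster point $\lambda\in\Delta^\Omega$. A violation of quasimonotonicity by $\lambda T$ consists of two strict inequalities at two points, so it would pass to some $\lambda^kT^k$. Hence $\mathcal Q$ is closed. By (i), it is nowhere dense when $3\le m<n$.

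For the converse, note that constant operators belong to $\mathcal P$. If $n\le m$, take a constant operator $L$ whose first $n$ components form the standard basis. For $T$ near $L$, the vector $(1,\dots,1)$ is a positive combination of $T_1(x),\dots,T_n(x)$ at every $x$, so it is a constant scalarization. If $m\le2$, let all components of $L$ equal one nonzero constant vector. Every $T\in\mathcal S$ near $L$ lies in $\mathcal Q$ by Theorem 3(i). In both cases the closed set $\mathcal Q$ contains a neighbourhood of $L$ in $\mathcal P$. □

**Remark 4** The global obstruction does not depend on a lack of smoothness. For $3\le m<n$, every continuous operator with monotone components is a uniform limit of *polynomial* strictly $C$-pseudomonotone operators that have no quasimonotone scalarization on $\Omega$. This follows from Theorem 4(ii) and Remark 2.

If each $T_i$ is pseudomonotone, the criteria themselves are pseudomonotone scalarizations. In view of Example 1, one might expect enough others to recover all solutions. The next theorem shows that this is typically false.

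**Theorem 5** *Let $2\le m\le n-2$. A typical $T\in\mathcal P_c$ has strictly pseudomonotone components and the following property. Whenever $U\subseteq\Omega$ is nonempty, open and convex, $\lambda:U\to\Delta$, and $s=\lambda T$ is quasimonotone, there is a single index $i$ such that*

*(i) $\lambda=e_i$ on a dense subset of $U$;*

*(ii) $s(x)$ is a nonnegative multiple of $T_i(x)$ at every $x\in U$ with $T_i(x)\ne0$.*

*Proof* Fix rational balls $V,W$ and an index $i$. Consider the condition that there is a chain
$$x_0\to_ix_1\to_i\cdots\to_ix_p\quad\text{in }\operatorname{co}(V\cup W),\qquad x_0\in V,\quad x_p\in W.\tag{8}$$
This is an open condition on $T$. We show that it is dense in $\mathcal P_c$.

Let $T\in\mathcal S_c$ and take distinct points $v\in V$, $w\in W$. The $m\times n$ matrices of rank less than $m$ form a finite union of manifolds of codimension at least $n-m+1\geq 3$. After adding a small constant matrix, we may therefore assume that $T$ has rank $m$ on $[v,w]$, and hence on an open convex neighbourhood $G\subseteq\operatorname{co}(V\cup W)$ of this segment.

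The bundle $\ker T$ over $G$ is trivial and has rank at least two. Choose two pointwise independent smooth sections, and approximate them by $Y_1,Y_2$ as in Theorem 1. Let $\chi$ be a fixed smooth function with compact support in $G$, equal to $1$ on an open convex neighbourhood $G'$ of $[v,w]$. Put
$$\tilde T(x)=T(x)-\chi(x)\,T(x)\Pi(x),$$
where $\Pi(x)$ is the orthogonal projection onto the span of $Y_1(x),Y_2(x)$. As the approximation improves, $\tilde T\to T$ in $C^1$. We may thus assume that $\tilde T\in\mathcal S_c$ and that it has rank $m$ on $G'$. On $G'$ it annihilates $Y_1$ and $Y_2$.

Join $v$ to $w$ in $G'$ by finitely many integral arcs of $\pm Y_1,\pm Y_2$. Choose a smooth vector field $Z$ on $G'$ with $\langle\tilde T,Z\rangle=e_i-\sum_{j\neq i}e_j$. Replace each field $\pm Y_l$ by $\pm Y_l+\eta Z$, keeping the times of travel. For small $\eta>0$, the resulting path $\gamma$ starts at $v$, stays in $G'$ and ends in $W$. Along each arc,
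$$\langle\tilde T(\gamma),\gamma'\rangle=\eta\Bigl(e_i-\sum_{j\ne i}e_j\Bigr).$$
A fine subdivision of the arcs gives a chain (8) for $\tilde T$.

Consequently, a typical $T\in\mathcal P_c$ satisfies (8) for all $V,W,i$. By Lemmas 2 and 4, it is also rigid and has strictly pseudomonotone components. Let $U$ and $\lambda$ be as in the statement. By Lemma 5(i), some $A_i$ is dense in a rational ball $V\subseteq U$. By (8) and Lemma 5(ii), $\overline{A_i}$ meets every rational ball $W\subseteq U$. This proves (i).

Let $x\in U$ and $\langle s(x),d\rangle>0$. For small $t>0$, approximate $x+td$ by points of $A_i$. Quasimonotonicity gives $\langle T_i(x+td),d\rangle\ge0$, and hence $\langle T_i(x),d\rangle\ge0$. Thus either $s(x)=0$ or $T_i(x)$ is a nonnegative multiple of $s(x)$. This proves (ii). □

**Remark 5** Regard $-T_i$ as the field of preferred directions of the $i$th individual. A scalarization is then a collective preference that respects unanimous strict improvements. Theorem 5 says that, for a typical profile, quasimonotonicity of this preference forces a dictator. Unlike Arrow's theorem [2], it concerns a single profile and uses no independence axiom. For the narrower class of skew-symmetric bilinear preferences, weighted sums do provide an aggregation; see [4]. We leave open whether Theorem 5 holds for $n=m+1$.

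Finally, we apply Theorem 5 to the solutions of SVVIP. Call a solution *obtainable* if it solves $\mathrm{VIP}(s)$ for some pseudomonotone scalarization $s$ on $K$.

**Theorem 6** *Let $2\le m\le n-2$.*

*(i) For a typical $T\in\mathcal P_c$, each $\mathrm{VIP}(T_i)$ has a unique solution $\bar x_i$, and the obtainable solutions are exactly $\bar x_1,\dots,\bar x_m$. Unless these points all coincide, SVVIP has uncountably many solutions.*

*(ii) For every $\varepsilon>0$, there is an open dense subset of $\mathcal P_c$ on which every obtainable solution lies within distance $\varepsilon$ of a solution of some $\mathrm{VIP}(T_i)$.*

*Proof* Let $T$ be as in Theorem 5. Each $\mathrm{VIP}(T_i)$ has a solution by continuity and compactness. It is unique by strict pseudomonotonicity, and it is obtainable.

Suppose that $\lambda:K\to\Delta$ makes $\lambda T$ quasimonotone and that $\bar x\in K$ satisfies
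$$\langle\lambda(y)T(y),y-\bar x\rangle\ge0,\quad\forall y\in K.\tag{9}$$
By Theorem 5(i) and continuity, there is $i$ with $\langle T_i(y),y-\bar x\rangle\ge0$ for all $y\in K$. Letting $y$ tend to $\bar x$ along segments shows that $\bar x=\bar x_i$. Every obtainable solution satisfies (9) for suitable weights, which proves the first assertion of (i).

If $\bar x_i\ne\bar x_j$, apply Theorem 2 to
$$h(t,x)=P_K\bigl(x-(1-t)T_i(x)-tT_j(x)\bigr),$$
where $P_K$ is the metric projection. This gives a connected set of solutions of SVVIP containing $\bar x_i$ and $\bar x_j$. Such a set is uncountable.

For (ii), it suffices to show that the stated property holds on a neighbourhood of each $T$ as above. Otherwise there are $T^k\to T$, pseudomonotone scalarizations $\lambda^kT^k$, and solutions $x^k$ of $\mathrm{VIP}(\lambda^kT^k)$ at distance at least $\varepsilon$ from all solutions of the problems $\mathrm{VIP}(T_i^k)$. For each $i$, these problems have solutions, and those solutions converge to $\bar x_i$ by uniqueness.

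Let $(\lambda,\bar x)$ be a cluster point of $(\lambda^k,x^k)$ in $\Delta^K\times K$. Then $|\bar x-\bar x_i|\ge\varepsilon$ for all $i$. On the other hand, $\lambda T$ is quasimonotone, as in the proof of Theorem 4(ii), and (9) holds by passage to the limit. Hence $\bar x=\bar x_i$ for some $i$, a contradiction. □

**Example 2** Let $K$ be the closed unit ball of $\mathbb R^4$, let $|a|=1/2$, and put $T^0(x)=(x-a,\,x+a)$. The solution set of SVVIP is $[-a,a]$, and constant weights make all of it obtainable.

Given $\varepsilon>0$, there is a polynomial operator $T\in\mathcal S_c$ with $\|T-T^0\|<\varepsilon$ that lies in the open dense set of Theorem 6(ii). Both of its criteria are strictly pseudomonotone. A solution $x$ of $\mathrm{VIP}((1-t)T_1+tT_2)$, tested against $p=(1-2t)a$, satisfies $|x-p|^2\le\varepsilon|x-p|$. Thus SVVIP still has solutions within $\varepsilon$ of every point of $[-a,a]$. Yet every obtainable solution lies within $2\varepsilon$ of $a$ or of $-a$, however the weights are chosen.
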